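# Deep ReLU Networks with Gaussian Weights: How Much Precision Does a Layer Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three quantities decide whether the features of a network retain its input: (i) how closely another input can imitate a given one; (ii) how closely any two inputs can imitate each other; and (iii) the precision at which the features must be read to tell inputs apart. We study their exponential rate in the depth for bias-free ReLU networks with $L$ Gaussian layers of width $m\ge C\log L$, scaled to preserve the expected squared norm. For data in a union of at most $e^m$ subspaces of dimension $k$, and $m\ge(2+\delta)k$, we prove that the lower Lipschitz constant at a fixed input is $(1-2k/m)^{L/2}$ with high probability. For $k$-sparse vectors in $\mathbb R^n$, with $n\ge2k$ and $m\ge Ck\log(en/k)$, the constant over all pairs is $(1-4k/m)^{L/2}$, and it governs the optimal error of recovery from noisy features. These formulas hold up to an explicit factor that is $e^{o(L)}$ as $m,L\to\infty$. The first rate also holds asymptotically on $k$-dimensional manifolds, under a covering assumption and for depths large compared with $\log(nm)$. The rate is therefore set by the dimension of the data and not by its Gaussian mean width.

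## I. Introduction

The input of a deep network can often be reconstructed from its deep features [1]. The stability of such a reconstruction is expressed by the best constants in
$$A\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le B\|x-x'\|,\qquad x,x'\in K, \tag{1}$$
where $\Phi$ is the network, $K$ is the data set, and the norms are Euclidean. The lower constant is the one that matters for recovery, since noise in the features is amplified by $1/A$.

Giryes, Sapiro and Bronstein [2] pointed out that the dependence of $A$ and $B$ on the dimension of the data was not understood, and proposed to study the geometry of networks with Gaussian weights. They bounded the error of recovery from one layer by the Gaussian mean width of $K$, and argued through covering numbers that recovery extends to the entire network. A sign in their distance formula was later corrected in [3]. Here we return to their question about (1), at widths that need not grow in proportion to the depth. We first review what is known.

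Bruna *et al.* [4] and Puthawala *et al.* [5] gave lower Lipschitz bounds for a single layer. Multiplying such bounds loses a constant factor per layer, however small the dimension of the data.

Hand and Voroninski [6] and Lei *et al.* [7] inverted deep random networks whose layers expand. Cocola [8] removed the expansion, for widths at least the input dimension times a polynomial in the depth. Paleka [9] and Stojnic [10] studied the injectivity of deep random networks.

Matzberger and Prochno [11] showed that $A\sim3\pi/(2L)$ at infinite width. They obtained noise amplification of order $L$ at finite width when the layers are wider than their input by a factor of order $L^3\log L$. Dirksen *et al.* [12] determined the upper Lipschitz constant of wide networks with a scalar output.

Newman [13] computed the Lyapunov exponents of products of Gaussian matrices, and Hanin and Paouris [14] gave non-asymptotic versions. Pennington *et al.* [15] and Hanin and Nica [16] studied the Jacobian of a network at one point. A Jacobian bounds $A$ only from above: a map may be well conditioned at a point and still send a distant point to almost the same output.

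### A. Contributions

We know of no earlier estimate of $A$ for networks of constant width $m$ below $kL$, where $k$ is the dimension of the data. We give bounds in this range that match in the leading exponent, including the regime in which $m$ is a constant multiple of $k$ and the depth is as large as $e^{cm}$.

Section II shows that, at a fixed input, each layer costs the factor $\sqrt{1-2k/m}$. This holds down to the threshold $m=2k$, below which recovery is impossible. The factor is the one predicted by the Jacobian, so all the folds of the network together cost nothing in the exponent.

Section III treats all pairs of inputs simultaneously, when $m$ exceeds a large constant times the complexity of the data. Each layer then costs at most $\sqrt{1-4k/m}$, and this rate is attained for sparse vectors. Section IV converts it into the precision required for recovery. Section V explains how the nonlinearity is controlled, and Section VI concludes.

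The results concern what the features determine. We make no claim about the running time of a decoder.

## II. Stable Embedding at a Given Input

Let $M_1\in\mathbb R^{m\times n}$ and $M_2,\dots,M_L\in\mathbb R^{m\times m}$ have independent $N(0,2/m)$ entries, with $L\ge3$. With $\rho(t)=\max(t,0)$ applied element-wise, set
$$h_0(x)=x,\qquad z_j(x)=M_jh_{j-1}(x),\qquad h_j(x)=\rho(z_j(x)),\qquad \Phi=h_L .$$
The variance $1/m$ used in [2] would multiply $\Phi$ by $2^{-L/2}$.

We call $K$ a *$(k,N)$-union* if it is a union of $N$ subspaces of $\mathbb R^n$ of dimension $k\ge1$. Two standard examples are the following.

*a) Mixture models:* the support of a mixture of $N$ centered Gaussians of rank $k$.

*b) Sparse signals:* the $k$-sparse vectors, for which $N=\binom nk\le(en/k)^k$.

The rates and the error term are
$$\gamma_p=\sqrt{1-\frac{2p}m},\qquad H=\Big(k+\frac mL\Big)\log L+\log N,\qquad \Delta=\sqrt{\frac{HL}m}+\log L+\frac Lm .$$
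"With high probability" means with probability at least $1-Ce^{-H}-Ce^{-cm}$. Note that $e^{-H}\le L^{-k}$. The constants $C,c>0$ may change from line to line.

For a unit vector $x\in K$, the lower Lipschitz constant at $x$ is
$$A(x)=\inf\Big\{\frac{\|\Phi(x')-\Phi(x)\|}{\|x'-x\|}:\ x'\in K,\ x'\ne x,\ \|x'\|\le2\Big\}.$$
The competitor $x'$ may be far from $x$ and may depend on the weights.

**Theorem 1.** *Let $\delta\in(0,1)$, let $K$ be a $(k,N)$-union, and fix a unit vector $x\in K$. Suppose that $2k\le(1-\delta)m$, $\log N\le m$ and $m\ge C\log L$. Then, with high probability,*
$$\gamma_k^L\,e^{-C\Delta}\le A(x)\le\gamma_k^L\,e^{C\Delta}.$$
*The constants depend only on $\delta$.*

**Remark 1.** The assumptions give $\Delta\le C\sqrt{L\log L}+L/m$. Hence, if $m,L\to\infty$ and $k/m\to\alpha<1/2$, then $A(x)^{1/L}\to\sqrt{1-2\alpha}$ in probability. The formula is also sharp for small $k/m$: we have $\Delta=o(kL/m)$ whenever $k\to\infty$ and $kL/m\gg\log L+k^{-1}\log N$.

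The threshold $m=2k$ cannot be lowered. If $2k\ge(1+\delta)m$, then with probability $1-e^{-cm}$ fewer than $k$ neurons of the first layer are positive at $x$, and $A(x)=0$.

The rate does not rely on the data being flat.

**Theorem 2.** *Consider a sequence of networks with $m,L\to\infty$, $k/m\to\alpha<1/2$, $\log L=o(m)$ and $\log(nm)=o(L)$. Let $K$ be any subset of the ball of radius $2$, and fix a unit vector $x\in K$. Suppose that, for every $t\in(0,1)$, both $K$ and the set of directions $\{(x'-x)/\|x'-x\|:x'\in K\setminus\{x\}\}$ can be covered by $e^{O(m)}t^{-k}$ balls of radius $t$, with a constant independent of $t$. Then*
$$A(x)^{1/L}\ge\sqrt{1-2\alpha}-o(1)\quad\text{in probability}.$$
*If $K$ contains a $k$-dimensional $C^1$ manifold having $x$ as an interior point, then $A(x)^{1/L}\to\sqrt{1-2\alpha}$ in probability.*

These theorems are proved in Appendices B and D.

## III. Embedding of the Entire Data Set

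We now let both inputs depend on the weights.

**Theorem 3.** *Let $K$ be a $(k,N)$-union and $m\ge C(k+\log N+\log L)$. With high probability, the best constants in (1) satisfy*
$$\gamma_{2k}^L\,e^{-C\Delta}\le A\le\gamma_k^L\,e^{C\Delta},\qquad e^{-C\Delta}\le B\le e^{C\Delta}.$$
*If $K$ is the set of $k$-sparse vectors and $n\ge2k$, then also $A\le\gamma_{2k}^Le^{C\Delta}$. All constants are absolute.*

For sparse data and small $k/m$, the worst pair is thus contracted at twice the exponential rate seen at a fixed input. This parallels the classical distinction between $k+1$ and about $2k$ linear measurements for typical and uniform recovery [17], [18].

The squared mean width of the sparse unit vectors is of order $k\log(en/k)$. It enters the condition on $m$, but not the rate.

**Remark 2.** Assume the conditions of Theorem 3 and $\log N=O(k\log L)$. If $m\ge c\,kL/\log L$, then $A\ge L^{-C}$. If $m=o(kL/\log L)$ and $k\to\infty$, then $A$ is smaller than every fixed power of $1/L$. The width needed for polynomially stable recovery is therefore of order $kL/\log L$.

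The proof of Theorem 3, given in Appendix B, requires that no input switch off too many neurons. The mean width is the right tool for this step. For a compact subset $S$ of a unit sphere, let $w(S)=\mathbb E\sup_{y\in S}\langle g,y\rangle$ with $g$ standard Gaussian. This is half the mean width $\omega(S)$ of [2]. Define the normalized pre-activations
$$\xi_{j,i}(x)=\sqrt{m/2}\;z_{j,i}(x)/\|h_{j-1}(x)\| .$$
For a fixed $x$ they are conditionally standard Gaussian, as long as $h_{j-1}(x)\neq0$.

**Proposition 4.** *There is an absolute constant $\sigma>0$ with the following property. Let $S\subset\mathbb S^{n-1}$ be compact with $w(S)\le\sigma\sqrt m$. With probability at least $1-CLe^{-cm}$, for every $j\le L$:*

1. *$h_j$ does not vanish on $S$, and $w(\{h_j(x)/\|h_j(x)\|:x\in S\})\le\sigma\sqrt m$;*
2. *every $x\in S$ has at least $m/4$ indices $i$ with $\xi_{j,i}(x)>1/4$.*

The proof is in Appendix C.

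## IV. Precision Required for Recovery

Let $K$ be the set of $k$-sparse vectors. The optimal error of recovery at noise level $\nu$ is
$$\operatorname{err}(\nu)=\inf_{\mathcal A}\ \sup\big\{\|\mathcal A(\Phi(x)+e)-x\|:\ x\in K,\ \|x\|\le1,\ \|e\|\le\nu\big\},$$
where the decoder $\mathcal A$ knows the weights.

**Corollary 5.** *Let $n\ge2k$ and $m\ge C(k\log(en/k)+\log L)$. With probability at least $1-C/L-Ce^{-cm}$, for all $\nu>0$,*
$$\Big|\log\operatorname{err}(\nu)-\log\min\big\{1,\ \nu\,(1-4k/m)^{-L/2}\big\}\Big|\le C(\Delta+\log m).$$

*Proof:* The zero decoder has error at most $1$. Any admissible input consistent with the observation has error at most $2\nu/A$. Theorem 3 then gives the upper bound.

For the lower bound let $x_0=e_1/2$. With the stated probability, all $|\xi_{j,i}(x_0)|$ exceed $1/(mL^2)$, the bounds (2) and (8) of Appendix A hold, and every $h_j$ is $e^{C\Delta}$-Lipschitz on $K$ by Proposition 8(a). All points of $K$ within $r=e^{-C(\Delta+\log m)}$ of $x_0$ then have the same activation pattern as $x_0$. On these points $\Phi$ agrees with its Jacobian $J$ at $x_0$.

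By Proposition 8(b), some nonzero $u$ supported on the first $2k-1$ coordinates satisfies $\|Ju\|\le a\|u\|$, where $a=\gamma_{2k}^Le^{C\Delta}$. Scale it so that $\|u\|=\min\{r,2\nu/a\}$. Write $u=u'-u''$, with $u'$ supported on the first $k$ coordinates and $u''$ on the others. The inputs $x_0+u'$ and $x_0+u''$ are $k$-sparse, and their outputs are within $2\nu$ of each other. They admit a common observation, so $\operatorname{err}(\nu)\ge\|u\|/2$. $\square$

Up to the error term, accurate recovery of all sparse inputs therefore requires
$$\tfrac12\log_2\frac1{1-4k/m}$$
additional bits of precision in the features for each layer.

## V. The Role of the Nonlinearity

The lower bounds in Theorems 1 and 3 come from one statement. Call an input *regular* if none of its pre-activations is zero. Given $p$ and $\varepsilon$, call it *well activated* if, in every layer, at least $p+2\varepsilon m$ of the numbers $\xi_{j,i}$ exceed $\varepsilon$.

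**Proposition 6.** *Let $\varepsilon\in(0,1/8]$. Let $K$ be a $(k,N)$-union and let $K_0\subset K$ be a union of at most $N$ subspaces of dimension $k_0\le k$. Suppose that $p=k+k_0\le(1/2-\varepsilon)m$, $\log N\le m$ and $m\ge C\log L$. With high probability, every regular, well activated unit vector $x\in K_0$ and every $x'\in K$ with $\|x'\|\le2$ satisfy*
$$\|\Phi(x')-\Phi(x)\|\ge\gamma_p^Le^{-C\Delta}\|x'-x\| .$$
*The constants depend only on $\varepsilon$.*

The proof considers the last layer at which the two inputs are still well separated, and afterwards keeps only the neurons that are positive for both. This device comes from [11], where it is used for wide networks. Three further facts make it sharp at small widths.

First, counting linear regions layer by layer gives about $(m/k)^{kL}$ of them, which is too many for a union bound. A sign symmetry reduces the effective count to about $(Lm/k)^k$, also for events that depend on the Jacobians (Proposition 7). This symmetry is the one behind Wendel's theorem [19], and it has been used at a fixed input in [16], [20]. A count of the same order was obtained by Hanin and Rolnick [21] for networks with random biases.

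Second, once two inputs are close, their activation patterns differ in only $O(H/\log L)$ neurons over all the remaining layers together (Proposition 10).

Third, the neurons that do differ do not enlarge the dimension of the problem. For a fixed pair of patterns, the difference of the two trajectories depends linearly on $k+k_0$ parameters. A dual norm on this parameter space is controlled by an exact chi-square recursion (Proposition 9).

## VI. Discussion and Conclusion

We have computed the exponential rate at which a deep Gaussian ReLU network loses the distinction between low-dimensional inputs. Under the stated width conditions, the mean width guarantees that every input keeps enough neurons switched on. The plain dimension then determines what each layer costs.

Several questions remain open. For a single subspace, Theorem 3 places the uniform rate between $\gamma_{2k}$ and $\gamma_k$ without identifying it. The term $\log L$ in $\Delta$ hides the exact polynomial factor, so we do not determine the width at which the amplification is of order exactly $L$, a question left open in [11]. We also do not know whether an efficient decoder attains the rate of Corollary 5.

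## Appendix A: Linear Pieces of the Network

In this appendix $k\le m$, $\log N\le m$ and $m\ge C\log L$, so that $\log L\le H\le Cm\log L$. We fix $\varepsilon\in(0,1/8]$ and an arbitrary constant $U\ge1$. Other constants may depend on both. Propositions 7 and 9 apply to networks of any depth $T\le L$ and any input dimension, with $H$ and $\Delta$ unchanged.

A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [22]. Hence, for a $(k,N)$-union $K$, with probability $1-Ce^{-cm}$,
$$\|M_j\|\le8\quad(j\ge2),\qquad\|M_1v\|\le8\|v\|\quad(v\in K-K). \tag{2}$$

**Patterns.** For $s\in\{0,1\}^{T\times m}$, let $D_j$ be the diagonal matrix formed from its $j$-th row, and let $b_j$ be the number of ones in that row. Put
$$J_j^s=D_jM_j\cdots D_1M_1,\qquad J_0^s=I.$$
The pattern $s$ of an input $y$ records which pre-activations are positive, so that $h_j(y)=J_j^sy$. For a subspace $E$, let $\mathcal P(E)$ be the set of patterns of its regular points.

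Almost surely, each functional $y\mapsto(M_jJ_{j-1}^sy)_i$ is nonzero on $E$ whenever $J_{j-1}^sE\ne\{0\}$. The regular points are therefore dense in $\{y\in E:h_T(y)\ne0\}$, and
$$h_T(E)\subset\{0\}\cup\bigcup_{s\in\mathcal P(E)}J_T^sE. \tag{3}$$

A *sign change* replaces each $M_j$ by $\Sigma_jM_j\Sigma_{j-1}$, where the $\Sigma_j$ are diagonal sign matrices and $\Sigma_0=I$. It replaces $J_j^s$ by $\Sigma_jJ_j^s$, for every $s$.

**Proposition 7.** *Let $\dim E\le2k$, and for each $s$ let $\mathcal E_s$ be an event invariant under sign changes. Then*
$$\sum_s\mathbb P\big(s\in\mathcal P(E),\ \mathcal E_s\big)\le R\cdot2^{-Tm}\sum_s\mathbb P(\mathcal E_s),$$
*where $R\le e^{CH}$, and $R=2$ if $E$ is a line. In particular, $\mathbb E|\mathcal P(E)|\le e^{CH}$.*

*Proof:* Fix $s$ and let $f_{j,i}(y)=(M_jJ_{j-1}^sy)_i$. We have $s\in\mathcal P(E)$ exactly when some $y\in E$ makes $f_{j,i}$ positive where $s$ is $1$ and negative where $s$ is $0$. A sign change multiplies $f_{j,i}$ by $(\Sigma_j)_{ii}$. The number of sign changes that put $s$ in $\mathcal P(E)$ is thus at most the number of open cells that these functionals cut in $E$. By [23], this number is at most $R=2(eLm/2k)^{2k}$, and at most $2$ on a line.

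The $2^{Tm}$ sign changes preserve $\mathcal E_s$ and the law of the weights. Averaging over them gives the inequality term by term. Finally, $t\log(eLm/t)$ increases on $(0,Lm]$, and evaluating it at $t=2k+2m/L$ gives $R\le e^{CH}$. $\square$

The average on the right is over a uniformly random pattern, for which the $b_j$ are independent $\operatorname{Bin}(m,1/2)$ variables.

**Moments.** Let $q$ be the largest even integer not exceeding $\min\{c_0m,\ 2+\sqrt{Hm/L}\}$, where $c_0\le\varepsilon/2$ is a small constant. Then $qL/m+H/q\le C\Delta$. For $X\ge0$, Markov's inequality gives
$$\mathbb EX^q\le e^{C(H+q^2L/m)}\quad\Longrightarrow\quad\mathbb P\big(X>e^{C'\Delta}\big)\le e^{-UH}. \tag{4}$$
Since $U$ is arbitrary, this absorbs any union bound over $e^{CH}$ events. For every even $q$ we also have
$$\mathbb E(\chi_a^2)^{q/2}\le(a+q)^{q/2},\qquad \mathbb E(\chi_a^2)^{-q/2}\le(a-q)^{-q/2}\quad(a>q).$$

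If $b\sim\operatorname{Bin}(m,1/2)$ and $p\le(1/2-\varepsilon)m$, then
$$\mathbb E\Big(\frac{2(b-p+1+q)}m\Big)_+^{q/2}\le\gamma_p^{q}\,e^{Cq^2/m}, \tag{5}$$
$$\mathbb E\Big[\Big(\frac{2(b-p-q)}m\Big)^{-q/2};\ b\ge p+\varepsilon m\Big]\le\gamma_p^{-q}\,e^{Cq^2/m}. \tag{6}$$
To see this, put $\mu=m/2-p\ge\varepsilon m$ and $Y=b-m/2$. We have $\mathbb Ee^{tY}\le e^{t^2m/8}$ for all $t$, and $\mathbb Ee^{tY^2}\le e^{tm}$ for $0\le t\le1/m$. The base in (5) is at most $\gamma_p^2\exp((Y+1+q)/\mu)$, which gives (5). The base in (6) is $\gamma_p^2(1-t)$ with $t=(q-Y)/\mu\le1-\varepsilon$. On this range $-\log(1-t)\le t+Ct^2$, and the Cauchy–Schwarz inequality gives (6) when $c_0$ is small.

**Proposition 8.** *(a) If $\dim E\le2k$, then with probability $1-e^{-UH}$ every $h_j$, $j\le L$, is $e^{C\Delta}$-Lipschitz on $E$.*

*(b) Fix $x\ne0$ and a subspace $E$ of dimension $p$, where $1\le p\le(1/2-\varepsilon)m$. With high probability $x$ is regular, and the Jacobian $J$ of $\Phi$ at $x$ satisfies $\|Ju\|\le\gamma_p^Le^{C\Delta}\|u\|$ for some nonzero $u\in E$.*

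*Proof:* (a) For fixed $s$ and a unit vector $e$, the quantity $\|J_j^se\|^2$ is a product of independent variables $\frac2m\chi^2_{b_i}$, $i\le j$. Apply (5) with $p=1$, then (4), a $1/2$-net of the unit sphere of $E$, and Proposition 7 at depth $j$. This bounds by $e^{C\Delta}$ the norm on $E$ of every $J_j^s$ that occurs at a regular point. The map $h_j$ is continuous and piecewise linear on $E$, and each full-dimensional piece is either zero or one of these maps.

(b) The point $x$ is regular except with probability $L2^{-m}$. Fix $s$ and an orthonormal basis $u_1,\dots,u_p$ of $E$. If some $b_j<p$, then $J_L^s$ has a kernel in $E$. Otherwise, the squared distance from $J_L^su_p$ to the span of $J_L^su_1,\dots,J_L^su_{p-1}$ is a product of independent variables $\frac2m\chi^2_{b_j-p+1}$. This distance equals $\|J_L^su\|$ for some $u\in E$ with $\|u\|\ge1$. Apply (5), (4), and Proposition 7 on the line through $x$. $\square$

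Put $n_0=\lceil12H/\log L\rceil$. Since $n_0\ge m/L$, the number of sets of at most $2n_0$ neurons is at most $(eL^2)^{2n_0}\le e^{CH}$.

**Proposition 9.** *Fix subspaces $E_0,E$ with $\dim E_0+\dim E\le p\le\min\{2k,(1/2-\varepsilon)m\}$. Each of the following holds with probability $1-e^{-UH}$.*

*(a) Let $y\in E_0$ be regular and let $y'\in E$. Suppose that their patterns differ in at most $2n_0$ neurons, and that in each layer at least $p+\varepsilon m$ neurons are positive for both. For all such pairs,*
$$\|h_T(y')-h_T(y)\|\ge\gamma_p^Te^{-C\Delta}\|y'-y\| .$$

*(b) For every set $I$ of at least $p+\varepsilon m$ rows and every $v\in E_0+E$, we have $\|(M_1v)_I\|\ge L^{-C}\|v\|$.*

*Proof:* Fix a pattern $s$ and a set $Q$ of at most $2n_0$ neurons, and let $s'$ differ from $s$ exactly on $Q$. Let $I_j$ be the set of their common ones in layer $j$, and assume that $d_j=|I_j|\ge p+\varepsilon m$ for all $j$. Consider the linear maps
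$$v_j(y,y')=J_j^{s'}y'-J_j^sy\qquad\text{on }E_0\times E.$$
On the coordinates $I_j$ we have $v_j=M_jv_{j-1}$.

Fix a unit vector $e\in E_0+E$. Let $\Psi_j$ be the least number such that $\langle e,v_0\rangle\le\Psi_j\|v_j\|$ on all of $E_0\times E$. Then $\Psi_0\le1$.

Condition on $M_1,\dots,M_{j-1}$, and let $F$ be the range of $v_{j-1}$, so that $\dim F\le p$. If $\Psi_{j-1}$ is finite, then $\langle e,v_0\rangle=\Psi_{j-1}\langle f,v_{j-1}\rangle$ for a unit vector $f\in F$. Let $G$ consist of the rows $I_j$ of $M_j$. Then
$$\|v_j\|\ge\|Gv_{j-1}\|\ge|\langle f,v_{j-1}\rangle|\,\operatorname{dist}\big(Gf,\ G(F\cap f^\perp)\big).$$
The squared distance is conditionally distributed as $\frac2m\chi^2_{d_j-\dim F+1}$. Therefore
$$\mathbb E\Psi_T^q\le\prod_{j\le T}\Big(\frac{2(d_j-p-q)}m\Big)^{-q/2}. \tag{7}$$

Let $Q_j$ be the part of $Q$ in layer $j$. We have $0\le b_j-d_j\le|Q_j|$, $d_j-p-q\ge\varepsilon m/2$ and $q\le\varepsilon m/2$. Hence the $j$-th factor in (7) is at most $e^{|Q_j|/2}$ times the same expression with $b_j$ in place of $d_j$. By (6), the average of (7) over $s$, restricted to the assumed bounds on the $d_j$, is at most $\gamma_p^{-qT}e^{n_0+Cq^2L/m}$.

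Apply (4), with a union bound over $Q$ and over at most $5^p$ vectors $e$ in a $1/2$-net. Some net vector satisfies $\|v_0\|\le2\langle e,v_0\rangle$, so this bounds the average over $s$ of the probability that $\|v_T\|<\gamma_p^Te^{-C\Delta}\|v_0\|$ somewhere on $E_0\times E$. That event is invariant under sign changes. Proposition 7 for $E_0$ proves (a).

For (b), use the same one-step identity with the rows $I$, and with the largest even exponent $q'\le\varepsilon m/2$. It gives $\mathbb E\Psi_1^{q'}\le\varepsilon^{-q'/2}$. There are at most $2^m5^p$ choices of $(I,e)$, and $H\le Cm\log L$. Markov's inequality at the level $L^C$ finishes the proof. $\square$

For a fixed $x\ne0$, apply (a) to the pair $x,x/2$ with $p=2$. Hoeffding's inequality supplies the positive neurons, and with high probability
$$\|h_j(x)\|\ge e^{-C\Delta}\|x\|\qquad(j\le L). \tag{8}$$

**Proposition 10.** *Let $K$ be a $(k,N)$-union and $\eta=L^{-C_1}$, with $C_1$ a large absolute constant. With high probability, for every regular $x\in K$ and every set $S$ of $n_0$ neurons that are negative at $x$,*
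$$\sum_{(j,i)\in S}\frac{z_{j,i}(x)^2}{\|h_{j-1}(x)\|^2}>\eta^2 .$$

*Proof:* Fix a subspace $E$ of $K$, a pattern $s$, and a set $S$ of $n_0$ zeros of $s$. For $y\in E$ with $J_{L-1}^sy\ne0$, write $\hat y_j=J_j^sy/\|J_j^sy\|$. Let $\mathcal E_{s,S}$ be the event that (2) holds and that some such $y$ satisfies
$$\sum_{(j,i)\in S}(M_j\hat y_{j-1})_i^2\le\eta^2.$$
This event is invariant under sign changes. The matrices $J_j^s$ do not involve the rows indexed by $S$. We condition on all the other rows.

By the tessellation theorem of Plan and Vershynin [24, Theorem 1.2], a space of dimension at most $k$ contains $Ck\eta^{-6}$ hyperplanes such that unit vectors with the same signs are within $\eta$ of each other. Choose such hyperplanes in each $J_j^sE$, $0\le j<L$, and pull them back to $E$. A family of $P\ge k$ hyperplanes in $\mathbb R^k$ has at most $(2eP/k)^k$ faces, so $E$ is divided into at most $(CL\eta^{-6})^k$ classes. From each class that contains a point with $J^s_{L-1}y\ne0$, choose one such point $y^*$.

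On $\mathcal E_{s,S}$, the representative of the class of $y$ satisfies
$$\sum_{(j,i)\in S}(M_j\hat y^*_{j-1})_i^2\le(\eta+8\eta\sqrt L)^2\le81L\eta^2 .$$
For a given $y^*$, the left side is distributed as $\frac2m\chi^2_{n_0}$. Since $\mathbb P(\chi_a^2\le ta)\le(et)^{a/2}$ and $n_0\ge m/L$, this inequality has probability at most $(CL\eta)^{n_0}$.

Sum over $y^*$, $S$ and $E$, and apply Proposition 7. Apart from the failure of (2), the probability of a violation is at most
$$e^{CH}(eL^2)^{n_0}(CL\eta^{-6})^k(CL\eta)^{n_0}\le(L^C\eta^{1/2})^{n_0}.$$
Here we used $n_0\ge12k$ and $n_0\log L\ge H$. For large $C_1$ the right side is at most $e^{-H}$. $\square$

## Appendix B: Proofs of Proposition 6 and Theorems 1 and 3

*Proof of Proposition 6:* We first fix an event of high probability, and then argue deterministically.

**The event.** By (3), Proposition 7 and Markov's inequality, with high probability the following holds for every $\ell\le L$. The sets $h_\ell(K_0)$ and $h_\ell(K)$ are covered by $e^{CH}$ subspaces, of dimensions at most $k_0$ and $k$ respectively. These subspaces depend only on $M_1,\dots,M_\ell$.

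Condition on these matrices, and apply Proposition 9 to the layers $\ell+1,\dots,\ell+T$ and to every pair of covering subspaces. For large $U$, its conclusions hold simultaneously for all $\ell$, $T$ and pairs. Assume also (2) and the conclusion of Proposition 10.

**Reduction.** Let $x$ be as in the statement. By continuity, it suffices to treat points $x'$ that are regular or satisfy $\Phi(x')=0$. Proposition 9(a), applied to $x$ and $x/2$, gives
$$\|h_j(x)\|\ge\gamma_p^je^{-C\Delta}\qquad(j\le L). \tag{9}$$
Put $v_j=h_j(x')-h_j(x)$ and $\theta=\varepsilon^{3/2}\eta/(16\sqrt L)$, so that $\theta\ge e^{-C\Delta}$. Call $j$ *close* if $\|v_j\|\le\theta\|h_j(x)\|$.

If $L$ is not close, the claim follows from (9) and $\|v_0\|\le3$. This covers the case $\Phi(x')=0$. Otherwise $x'$ is regular, and we let $\ell$ be the least index such that $\ell,\dots,L$ are all close.

**Common positive neurons.** Let $j\ge\max(\ell,1)$. A neuron with $\xi_{j,i}(x)>\varepsilon$ that is not positive at $x'$ contributes more than $\frac2m\varepsilon^2\|h_{j-1}(x)\|^2$ to $\|v_j\|^2$. By (2), $\|v_j\|\le8\theta\|h_{j-1}(x)\|$. There are thus at most $32\theta^2m/\varepsilon^2\le\varepsilon m$ such neurons. At least $p+\varepsilon m$ neurons of layer $j$ are positive for both inputs.

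**Few disagreements.** Let $j>\ell$. If neuron $(j,i)$ has different signs at $x$ and $x'$, then both pre-activations are at most $|(M_jv_{j-1})_i|$ in absolute value. Moreover,
$$\|M_jv_{j-1}\|\le8\theta\|h_{j-1}(x)\|\le16\theta\|h_{j-1}(x')\|.$$
For either input, the sum in Proposition 10, taken over all such neurons after layer $\ell$, is therefore at most $256L\theta^2\le\eta^2$. Fewer than $n_0$ of them are negative at $x$, and fewer than $n_0$ are negative at $x'$. The two patterns differ in fewer than $2n_0$ neurons after layer $\ell$.

**Conclusion.** Proposition 9(a) now gives
$$\|v_L\|\ge\gamma_p^{L-\ell}e^{-C\Delta}\|v_\ell\| .$$
If $\ell=0$ we are done. If $\ell\ge1$, then $\ell-1$ is not close. Apply Proposition 9(b) to the common positive neurons of layer $\ell$, and then (9):
$$\|v_\ell\|\ge L^{-C}\|v_{\ell-1}\|\ge L^{-C}\theta\,\gamma_p^{\ell-1}e^{-C\Delta}.$$
The last two displays and $\|v_0\|\le3$ give the claim. $\square$

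*Proof of Theorem 1:* Take $K_0=\operatorname{span}(x)$, $p=k+1$ and $\varepsilon=\delta/8$. By Hoeffding's inequality, with high probability every layer has at least $(1/2-\varepsilon)m\ge p+2\varepsilon m$ indices with $\xi_{j,i}(x)>\varepsilon$. Proposition 6 gives the lower bound, because $\gamma_{k+1}^L\ge\gamma_k^Le^{-CL/m}$. The upper bound is Proposition 8(b) for a subspace of $K$ containing $x$, since $\Phi$ is linear near a regular point. $\square$

*Proof of Theorem 3:* Gaussian concentration gives $w(K\cap\mathbb S^{n-1})\le\sqrt k+\sqrt{2\log N}\le\sigma\sqrt m$. We may assume that $2k\le m/8$. By Proposition 4, with high probability every unit vector of $K$ is well activated for $p=2k$ and $\varepsilon=1/16$, and none is mapped to zero. Regular points are then dense in $K$.

Apply Proposition 6 with $K_0=K$, and extend it to all unit vectors $x\in K$ by continuity. By homogeneity, every pair reduces to one with $\|x\|=1\ge\|x'\|$. This proves the lower bound on $A$.

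The general upper bound on $A$ follows from Theorem 1. The upper bound on $B$ is Proposition 8(a), applied to the $N^2$ sums of two subspaces of $K$. The lower bound on $B$ is (8).

For sparse vectors, apply Proposition 8(b) with $x=e_1$ and $E=\operatorname{span}(e_1,\dots,e_{2k-1})$. Write the resulting vector as $u=u'-u''$, with $u'$ supported on the first $k$ coordinates and $u''$ on the others. For small $t$, the points $e_1+tu'$ and $e_1+tu''$ are $k$-sparse and lie in a neighborhood on which $\Phi=J$. Hence $A\le\gamma_{2k-1}^Le^{C\Delta}\le\gamma_{2k}^Le^{C'\Delta}$. $\square$

## Appendix C: Proof of Proposition 4

By conditioning on the earlier layers, it suffices to treat one layer. Let $G$ be a standard Gaussian matrix with $m$ rows, and let $S$ be a compact set of unit vectors with $w(S)\le\sigma\sqrt m$. Throughout, $g,g'\in\mathbb R^m$, $\tilde g$ and $g_0\in\mathbb R$ are independent standard Gaussians, with $\tilde g$ in the space containing $S$. Put $a=\sigma-\sigma^3$ and $b=\sigma+\sigma^3$.

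**A hitting inequality.** Gordon's theorem [25] concerns two centered Gaussian arrays $X_{\iota\kappa}$ and $Y_{\iota\kappa}$. Suppose that $\mathbb EX_{\iota\kappa}X_{\iota'\kappa'}\ge\mathbb EY_{\iota\kappa}Y_{\iota'\kappa'}$, with equality when $\iota=\iota'$. Then $\min_\iota\max_\kappa(X_{\iota\kappa}-\lambda_{\iota\kappa})$ stochastically dominates the same expression for $Y$, for all constants $\lambda_{\iota\kappa}$.

Let $Z\subset\mathbb R^m$ be closed. Take $\iota=(x,z)\in S\times Z$ and $\kappa=y\in\mathbb S^{m-1}$, with
$$X=\langle y,Gx\rangle+g_0,\qquad Y=\langle y,g\rangle-\langle\tilde g,x\rangle,\qquad\lambda=\langle y,z\rangle .$$
The difference of the covariances is $(1-\langle x,x'\rangle)(1-\langle y,y'\rangle)\ge0$. Pass to the limit from finite index sets and restrict to $g_0<0$. With Gaussian concentration for $\sup_S\langle\tilde g,x\rangle$, this gives
$$\mathbb P(GS\cap Z\ne\emptyset)\le2\,\mathbb P\big(\operatorname{dist}(g,Z)\le b\sqrt m\big)+2e^{-\sigma^6m/2}. \tag{10}$$

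**Positive neurons.** Let $Z$ be the set of vectors with fewer than $m/4$ coordinates above $1/4$. With probability $1-e^{-cm}$, at least $0.3m$ coordinates of $g$ exceed $1/2$. A perturbation of norm $b\sqrt m$ lowers at most $16b^2m$ of them to $1/4$ or below. For $\sigma\le1/20$, (10) proves the second assertion.

**Mean width.** Take
$$Z=\{z:\langle g',\rho(z)\rangle\ge a\sqrt m\,\|\rho(z)\|\}.$$
Suppose that $\rho(Gx)=0$ for some $x\in S$, or that the normalized image has $w>\sigma\sqrt m$. Then, for large $m$, $GS$ meets $Z$ with probability at least $1/2$ over $g'$. By (10), it suffices to show that $\operatorname{dist}(g,Z)\le b\sqrt m$ has probability at most $Ce^{-cm}$.

We may assume that $\|\rho(g)\|\le(1+\sigma^2)\sqrt{m/2}$. Put
$$\tau=\sqrt2\,\sigma,\qquad \beta=\frac{\sqrt2\,a}{1+\sigma^2}=\tau+O(\sigma^3),\qquad c_i=g_i'-\beta\rho(g_i).$$
If $z=g+u\in Z$ and $\|u\|\le b\sqrt m$, then $\langle g',\rho(z)\rangle\ge\beta\langle\rho(g),\rho(z)\rangle$ by the Cauchy–Schwarz inequality. Hence
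$$0\le\sum_ic_i\,\rho(g_i+u_i)\le\sum_iF(c_i,g_i)+\frac{b^2m}{2\tau},\qquad F(c,t)=\sup_{u\in\mathbb R}\Big[c\,\rho(t+u)-\frac{u^2}{2\tau}\Big]. \tag{11}$$
Direct maximization gives $F(c,t)=\mathbf 1_{t>0}\,(ct+\tau c^2/2)+r(c,t)$, where
$$r(c,t)=\begin{cases}c\,(t+\tau c/2)_+,&t\le0,\ c\ge0,\\ -(\tau|c|-t)_+^2/(2\tau),&t>0,\ c<0,\\ 0,&\text{otherwise.}\end{cases}$$

The first term of $F(c_i,g_i)$ has mean $-\beta/2+\tau(1+\beta^2)/4$. For the remainder, note that $c_i=g_i'$ when $g_i\le0$, and $c_i\le g_i'$ always. The Gaussian density $\varphi$ satisfies $\varphi(0)(1-t^2/2)\le\varphi(t)\le\varphi(0)$. Integrating over $g_i$ gives
$$\mathbb E\,r(c_i,g_i)\le\varphi(0)\,\tau^2\,\mathbb E(g_i')_+^3\Big(\frac18-\frac16\Big)+O(\tau^4)=-\frac{\tau^2}{24\pi}+O(\tau^4).$$
Since $b^2/(2\tau)=\tau/4+O(\sigma^3)$, the right side of (11) has mean at most
$$m\Big(-\frac{\sigma^2}{12\pi}+O(\sigma^3)\Big).$$
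Fix $\sigma$ so small that the bracket is negative. The variables $F(c_i,g_i)$ are independent and sub-exponential, because $|F(c,t)|\le|ct|+\tau c^2/2$. By Bernstein's inequality [22], (11) holds with probability at most $Ce^{-cm}$. A union bound over the layers completes the proof. $\square$

## Appendix D: Proof of Theorem 2

We use Appendix A with $m$ in place of $k$ and with $N=1$, so that $H\ge m$ and $\Delta=o(L)$. Adding unused input coordinates, we may assume that $n\ge m$. Fix $\delta>0$ with $\alpha+3\delta<1/2$, and put $r=k+\lceil\delta m\rceil$ and $\varepsilon=\delta/2$.

There is a deterministic $\Lambda=e^{o(L)}\geq 1$ such that, with probability tending to one,
$$\|M_j\|\le\Lambda,\qquad h_j\text{ is }\Lambda\text{-Lipschitz on }\mathbb R^n,\qquad|z_{j,i}(x)|\ge1/\Lambda\qquad\text{for all }j,i. \tag{12}$$
Indeed, $\|M_1\|\le C\sqrt n$, and Proposition 8(a) applies to the later layers on all of $\mathbb R^m$. The last bound follows from (8) and $\min|\xi_{j,i}(x)|\ge(Lm)^{-2}$.

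**A bound for one Jacobian.** Let $J$ be the Jacobian, at $y=h_\ell(x)\neq0$, of the layers $\ell+1,\dots,\ell+T$. Let $S$ be a set of nonzero vectors determined by $M_1,\dots,M_\ell$. Suppose that its directions can be covered by $\Lambda_1^mt^{-k}$ balls of radius $t$ for every $t\in(0,1)$, where $\Lambda_1=e^{o(L)}$ is deterministic. We claim that, except with probability $Ce^{-cm}$,
$$\|Jv\|\ge\gamma_{r+2}^Te^{-o(L)}\|v\|\qquad(v\in S). \tag{13}$$

By Hoeffding's inequality, each of these layers has at least $r+2+\varepsilon m$ positive neurons at $y$. Apply Proposition 9(a) to $y$ and $y+f$, with $f$ small in a fixed $r$-dimensional subspace. It shows that the $r$-th singular value of $J$ is at least $a=\gamma_{r+2}^Te^{-C\Delta}$.

By Proposition 7 on the line through $y$, it remains to bound the following probability for each fixed $s$: that $J_T^s$ has $r$-th singular value at least $a$, while $\|J_T^sv\|<at\|v\|$ for some $v\in S$. The law of $J_T^s$ is invariant under rotations on the right. This probability is therefore at most that of $\|Pv\|<t\|v\|$ for some $v\in S$, where $P$ is a uniformly random orthogonal projection of rank $r$.

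For a fixed unit vector, $\mathbb P(\|Pv\|\le2t)\le(Ct\sqrt n)^r$ [26]. A $t$-net of the directions then bounds the probability by
$$\Lambda_1^m(2/t)^k(Ct\sqrt n)^r\le(C\Lambda_1\sqrt n)^m\,t^{\delta m}.$$
This is at most $e^{-m}$ for a suitable $t=e^{-o(L)}$, which proves (13).

**The lower bound.** For $x'\in K$ put $v_j=h_j(x')-h_j(x)$, and let $S_j(\theta)$ be the set of those $v_j$ with $\|v_j\|\ge\theta$. If $h_j$ is $\Lambda$-Lipschitz and $\theta=e^{-o(L)}$, then $S_j(\theta)$ satisfies the covering condition above. If $h_j$ is not $\Lambda$-Lipschitz, replace $S_j(\theta)$ by the empty set. The set of all nonzero $v_0$ satisfies the condition by hypothesis. We use (13) for $O(L)$ sets, which is allowed since $\log L=o(m)$.

Let $\theta_1=1/(2\Lambda^2)$. If $\|v_L\|>\theta_1$ there is nothing to prove, since $\|v_0\|\le3$. Otherwise let $\ell$ be the least index such that $\|v_j\|\le\theta_1$ for all $j\ge\ell$. By (12), the patterns of $x$ and $x'$ agree after layer $\ell$. Hence $v_L=Jv_\ell$, where $J$ is the Jacobian of the remaining layers. If $\ell=0$, (13) gives $\|v_L\|\ge\gamma_{r+2}^Le^{-o(L)}\|v_0\|$.

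If $\ell\ge1$, every neuron of layer $\ell$ that is positive at $x$ is also positive at $x'$, because $\|v_\ell\|<1/\Lambda$. Apply (13) with $T=1$ to $S_{\ell-1}(\theta_1)$. It gives $\|v_\ell\|\ge\theta_2$ for a deterministic $\theta_2=e^{-o(L)}$. Applying (13) to $S_\ell(\theta_2)$ then gives $\|v_L\|\ge\gamma_{r+2}^Le^{-o(L)}$.

In every case $A(x)\ge\gamma_{r+2}^Le^{-o(L)}$. Letting $\delta\to0$ proves the first assertion.

**The upper bound.** Apply Proposition 8(b) to the tangent space at $x$, and let $x'$ approach $x$ along a curve in the manifold tangent to the resulting vector. This gives $A(x)\le\gamma_k^Le^{o(L)}$. $\square$
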